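# The Range of the Modifiable Areal Unit Problem for Gaussian Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

How far can a correlation be moved by choosing among admissible zonings of a finite set of units? We prove three results.

(A) Arbitrary families of zonings: for Gaussian variables following the intrinsic correlation model with correlation $\rho$, the largest and smallest zonal correlations are $(\rho\pm\tau)/(1\pm\rho\tau)$, up to an error that vanishes as the effective number of zones grows. The number $\tau$ depends only on the family and the spatial covariance. It also gives the extremes of every partial correlation with a fixed number of controls. When $\tau$ stays away from 1, it gives those of every regression coefficient, and $\rho$ is asymptotically the midpoint of the range on Fisher's $z$ scale.

(B) Independent Gaussian units: we give a necessary and sufficient condition on the family for $\tau$ to tend to zero.

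(C) Contiguous zonings: divide a square grid into $k$ zones of mean size $m$, with $k,m\to\infty$. For Gaussian data whose covariance eigenvalues are bounded above and away from zero, the largest zonal correlation is $1-\lambda^{-(2+o(1))m}$. Here $\lambda\approx1.74455$ is the growth constant of self-avoiding walks crossing a square. The same holds for zones of exactly equal size if $\log k=o(\sqrt m)$. The proof also shows that the $n\times n$ grid has $\lambda^{(1+o(1))n^2}$ partitions into $n$ contiguous zones of equal size, which answers a question of Donnay and Kahle.

**Keywords:** modifiable areal unit problem; zone design; intrinsic correlation model; Fisher transformation; Gaussian concentration; self-avoiding walk

## 1 Introduction

### 1.1 The problem

Openshaw & Taylor (1979) grouped the 99 counties of Iowa into contiguous zones and searched for the groupings that made one correlation largest and smallest. The gap between the two extremes became the standard demonstration of the modifiable areal unit problem (MAUP). Fotheringham & Wong (1991) later found the effect of zoning on multiple regression to be essentially unpredictable.

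In such experiments there are finitely many basic units, some rule determines the admissible zonings, and the choice among them may use the data. We study the range of the results in this setting.

### 1.2 What is known and what is missing

Huang (2026) treats aggregation as conditional expectation and analyzes three regimes. On an atomless space, data-dependent zonings with at least three zones produce every correlation between variables that are not exactly linearly related. When little of the variance lies within zones, the zonal correlation is close to the fine-scale one. For stationary fields and designs fixed in advance, a non-zero correlation is invariant exactly under the intrinsic correlation model.

The finite experiment falls between these regimes. Its units cannot be split, much of the variance may lie within zones, and the zoning depends on the data. Huang (2026, Section 13.3) notes that quantitative results for discrete units are lacking. Three questions remain.

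**Does the range obey a law?** A priori, each pair of variables and each regression model could have its own unrelated range.

**Which kinds of choice are harmless?** Choosing between two zonings should matter little when there are many zones. A criterion is needed that covers every family.

**How wide is the range under contiguity?** This is the quantity that Openshaw and Taylor measured.

### 1.3 Approach

Whiten the variables. Each zoning then distorts their covariance ellipsoid, and the relevant feature of a family is the greatest ratio of axes that it can produce. Under the Gaussian intrinsic correlation model this ratio concentrates, and rotation invariance allows it to be produced in any direction. Plane geometry converts the ratio into a shift of Fisher's $z=\operatorname{artanh}\rho$.

For contiguous zonings, a union bound limits the shift in terms of the number of zonings. To attain the bound, we treat each border as a self-avoiding walk and use almost all of its entropy to balance the totals of $Y-X$.

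### 1.4 Main results

Let $\mathfrak Z$ be a family of zonings. Let $\tau$ be the median of the largest zonal correlation that $\mathfrak Z$ produces between two *independent* fields with the given spatial covariance. We call $\Delta=\operatorname{artanh}\tau$ the **zoning radius**. The effective number of zones $\kappa$ is defined in Section 3.2; it equals $k-1$ for $k$ zones of independent units. Subscripts $+$ and $-$ denote the maximum and minimum over $\mathfrak Z$.

**Main Theorem.**

**(A) Arbitrary families: a one-parameter law.** Let $X$, $Y$ and $d-2\ge0$ controls follow the Gaussian intrinsic correlation model. Let $\rho$ be the model partial correlation of $X$ and $Y$, and put $\eta=\sqrt{d\log(2\kappa)/\kappa}$. There are absolute constants $c,C$ such that, if $\eta\le c\sqrt{1-\rho^2}$, then with probability at least $1-C/\kappa$,
$$
\rho_\pm=\frac{\rho\pm\tau}{1\pm\rho\tau}+O\Big(\frac{\eta}{\sqrt{1-\rho^2}}\Big).
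$$
If also $e^\Delta\eta\le c$, then with the same probability
$$
\operatorname{artanh}\rho_\pm=\operatorname{artanh}\rho\pm\Delta+O(e^\Delta\eta),\qquad
\beta_\pm=\beta\pm\omega\sinh\big(\Delta+O(e^\Delta\eta)\big).
$$
Here $\beta$ is the coefficient of $X$ in the regression of $Y$ on $X$ and the controls. The scale $\omega$ is the residual standard deviation of that regression divided by the standard deviation of $X$ given the controls. All implied constants are absolute (Theorem 4.3, Corollary 4.4).

**(B) Independent units: a necessary and sufficient condition.** Consider families of $k$-zone zonings of independent Gaussian units, with $k\to\infty$. Then $\Delta\to0$ if and only if the family splits into $e^{o(k)}$ classes with the following property: uniformly over the classes, the expected largest distance between two zonal maps of the same white noise within a class is negligible relative to the norm of one such map (Theorem 5.3).

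**(C) Contiguous zonings: the exact rate.** Let $(X,Y)$ be jointly Gaussian on the $n\times n$ grid, with constant means and covariance eigenvalues in a fixed compact subset of $(0,\infty)$. Let $k\to\infty$ and $m=n^2/k\to\infty$. Over all zonings into $k$ contiguous zones,
$$
\frac{\operatorname{artanh}\rho_\pm}{m}\longrightarrow\pm\log\lambda\qquad\text{in probability},
$$
where $\lambda$ is the growth constant of self-avoiding walks crossing a square. If $m$ is an integer and $\log k=o(\sqrt m)$, the limit is unchanged when every zone must have exactly $m$ units and diameter at most $3\sqrt m$ (Theorem 6.1).

Part (A) needs no stationarity and no assumption on the size or geometry of the family. It extends to non-Gaussian individual data when the basic units are populous and the number of units and the logarithm of the number of zonings are both $O(k)$ (Corollary 5.2).

The figures usually quoted from the Iowa experiment are a county-level correlation of $0.3466$ and, for 48 zones, extremes of $-0.548$ and $0.886$ (Openshaw 1984). On Fisher's scale the county value is $0.36$ and the extremes are $-0.62$ and $1.40$, with midpoint $0.39$. This is only an illustration: the data set is small and the extremes came from a heuristic search.

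### 1.5 Organization

Section 2 discusses earlier work and Section 3 fixes the model. Sections 4, 5 and 6 prove parts (A), (B) and (C). Section 7 gives implications and limitations.

## 2 Related work

### 2.1 Zoning experiments and change of support

The empirical study of the MAUP goes back to Gehlke & Biehl (1934). Steel & Holt (1996) derived rules for statistics under random aggregation, where the grouping does not use the data. The intrinsic correlation model is the classical model in which correlation does not depend on support (Wackernagel 2003), and Huang (2026, Theorem 8.11) proved a converse. Working in this model removes the effect of support and isolates the effect of choosing the zones. For election outcomes, Alexeev & Mixon (2018) studied optimized compact districts in a model with random voters on a circle.

### 2.2 Gaussian processes

The combination of concentration, rotation invariance and a net in Section 4 comes from Milman's (1971) proof of Dvoretzky's theorem. The first inequality of Lemma 4.1 is a form of Wielandt's inequality (see Horn & Johnson 2013). The zonal covariance is a Gaussian chaos of order two, for whose suprema Krahmer, Mendelson & Rauhut (2014) give general upper bounds. The packing step in Theorem 5.3 follows Talagrand's (1992) Sudakov-type argument for chaos.

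### 2.3 Counting zonings and random subset sums

Bousquet-Mélou, Guttmann & Jensen (2005) studied $\lambda$ in detail. Guttmann & Jensen (2022) proved that it also governs partitions of a square into two contiguous halves. We borrow their device of pairing walks that cut off complementary areas. For $n$ equal zones of the $n\times n$ grid, Donnay & Kahle (2023) obtained bounds of roughly $1.41^{n^2}$ and $3.21^{n^2}$ and asked whether a growth constant exists. The measure-growth step in Lemma 6.4 is adapted from Lueker's (1998) work on random subset sums.

### 2.4 Position of this paper

To our knowledge, the law in (A), the criterion in (B) and the rate in (C) are new. They concern data-dependent zonings of finitely many units, where the theorems of Huang (2026) do not determine the range.

## 3 Setting and preliminaries

### 3.1 Units, zonings and zonal statistics

There are $N$ units with positive weights $\mu$ summing to one, and $|\cdot|$ is the norm of $L^2(\mu)$ or of a Euclidean space. A zoning $\mathcal G$ is a partition of the units. Following Huang (2026), we view aggregation as conditional expectation. The function $P_{\mathcal G}f$ assigns to each unit the mean of $f$ over its zone minus the overall mean. For $k$ zones, $P_{\mathcal G}$ is an orthogonal projection of rank $k-1$.

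The zonal correlation is the cosine of the angle between $P_{\mathcal G}X$ and $P_{\mathcal G}Y$. With controls $W_i$, both vectors are first projected orthogonally to all $P_{\mathcal G}W_i$. We write $\rho_{\mathcal G}$ for the result and $z_{\mathcal G}=\operatorname{artanh}\rho_{\mathcal G}$. The symbols $\mathbb E$ and $\mathbb P$ refer to the randomness of the fields.

### 3.2 The model and the zoning radius

The $d\ge2$ variables $Z=(X,Y,W_1,\dots,W_{d-2})$ have the form
$$
Z=\text{constant}+M(\xi+e).\tag{3.1}
$$
Here $M$ is an invertible $d\times d$ matrix and $\xi_i=K^{1/2}g_i$, where $K$ is a covariance operator and $g_1,\dots,g_d$ are independent standard Gaussian vectors in $L^2(\mu)$. The **Gaussian intrinsic correlation model** is the case $e=0$. We allow an arbitrary perturbation $e$, possibly dependent on $\xi$, for use in Corollary 5.2. The quantities $\rho$, $z=\operatorname{artanh}\rho$, $\beta$ and $\omega$ are computed from $MM^\top$.

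For each $\mathcal G$ in a non-empty family $\mathfrak Z$, assume that $s_{\mathcal G}=\|P_{\mathcal G}K^{1/2}\|_{\rm HS}>0$. Define
$$
A_{\mathcal G}=P_{\mathcal G}K^{1/2}/s_{\mathcal G},\qquad \kappa=\min_{\mathcal G\in\mathfrak Z}\|A_{\mathcal G}\|^{-2},
$$
where $\|\cdot\|$ is the operator norm. We call $\kappa$ the **effective number of zones** and assume $\kappa\ge2$.

**Independent units** means $K=I$, so that the variance of a unit is inversely proportional to its weight. For $k$-zone zonings we then have $\kappa=k-1$. If $K$ has condition number $\Lambda$, then $\kappa\ge(k-1)/\Lambda$.

Let $G$ have columns $g_i$ and let $E_{\mathcal G}$ have columns $P_{\mathcal G}e_i/s_{\mathcal G}$. The whitened, normalized zonal data are the columns of
$$
B_{\mathcal G}=A_{\mathcal G}G+E_{\mathcal G}.
$$

**Definition.** The zoning radius $\Delta$ is the largest median of $z_+$ when $d=2$, $M=I$ and $e=0$. We put $\tau=\tanh\Delta$.

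The radius depends only on $\mathfrak Z$, $\mu$ and $K$. It is non-negative, because in that model each $z_{\mathcal G}$ has a symmetric law.

### 3.3 Results used without proof

- **(S1)** An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$ and exceeds its mean by $x$ with probability at most $e^{-x^2/2L^2}$. The maximum of $J$ centered functions of this kind has mean at most $L\sqrt{2\log J}$.
- **(S2)** Sudakov's minoration, the volume bound for nets, and Chernoff's binomial bound. For (S1) and (S2) see Boucheron, Lugosi & Massart (2013).
- **(S3)** Under finite second moments, the central limit theorem holds in quadratic Wasserstein distance.
- **(S4)** Let $w_L$ count the self-avoiding lattice paths between two opposite corners of $[0,L]^2$ that stay in the square. Let $v_L$ count the *cow-patches*: sets of vertex-disjoint self-avoiding paths in the square that have their endpoints on its boundary and use no boundary edge. Then $w_L^{1/L^2}$ and $v_L^{1/L^2}$ converge to the same limit $\lambda>1$ (Bousquet-Mélou, Guttmann & Jensen 2005). The value $1.74455$ is their numerical estimate.

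Since $\mathbb E|A_{\mathcal G}g|^2=1$, (S1) gives
$$
\sqrt{1-1/\kappa}\le\mathbb E|A_{\mathcal G}g|\le1.\tag{3.2}
$$

## 4 Arbitrary families of zonings: a one-parameter law

In Sections 4 and 5, $c$ and $C$ denote positive absolute constants, and $A$ ranges over the operators $A_{\mathcal G}$ with $\mathcal G\in\mathfrak Z$.

### 4.1 Two lemmas

**Lemma 4.1 (distortion and Fisher's $z$).** Let $a,b$ be linearly independent vectors. Put $r=|b|/|a|$, and let $t$ be the ratio of the smaller to the larger singular value of $[a\ b]$. For $z\in\mathbb R$, let $\tanh z'$ be the cosine of the angle between the vectors $e^{z/2}a\pm e^{-z/2}b$. Then
$$
t\le e^{-(z'-z)}\le r^2/t.
$$
If $r\le e^z$, then also $e^{-(z'-z)}\le r$.

*Proof.* Put $p=-\log r$ and $D=-\log t$, and let $\theta$ be the angle between $a$ and $b$. The trace and determinant of the Gram matrix give $\cosh D=\cosh p/\sin\theta$, so $D\ge|p|$.

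The two vectors in the statement have inner product $e^z|a|^2-e^{-z}|b|^2$ and span a parallelogram of area $2|a||b|\sin\theta$. The quotient of these numbers is the cotangent of their angle, which is $\sinh z'$. Hence
$$
\sinh z'=\frac{\sinh(z+p)}{\sin\theta}=\cosh D\,(\sinh z+\cosh z\tanh p)\le\sinh(z+D).
$$
This proves the lower bound.

If $z+p\ge0$, that is, $r\le e^z$, the first equality gives $z'\ge z+p$. Thus $e^{-(z'-z)}\le r\le r^2/t$. If $z+p<0$, use $1/\sin\theta\le e^{D-p}$ and the inequality $e^y\sinh x\le\sinh(x+y)$ for $x,y\ge0$. They give $z'\ge z+p-(D-p)$, which is the upper bound. ∎

The ratio $|Ag'|/|Ag|$ is not Lipschitz, so we work with a linearization. For independent standard Gaussian vectors $g,g'$ and $t\ge0$, put
$$
F(t)=\mathbb E\max_A\big(t|Ag|-|Ag'|\big).
$$

**Lemma 4.2 (the critical ratio).** For $0\le s\le t$ we have $F(t)-F(s)\ge(t-s)/2$. The function $F$ has a unique zero $t_*$, and $t_*\in[0,1]$.

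*Proof.* Choose $A$ to minimize $|Ag'|$. This choice is independent of $g$, so (3.2) gives $F(t)\ge F(0)+t/2$. Since $F$ is convex, all its difference quotients are at least $1/2$. Finally $F(0)\le0$, and taking a fixed $A$ shows that $F(1)\ge0$. ∎

### 4.2 The law

**Theorem 4.3.** In model (3.1), suppose that
$$
\sqrt{d\log(2\kappa)/\kappa}\le\eta\le c\sqrt{1-\rho^2}.
$$
With probability at least $1-1/\kappa$ the following holds. If $\|E_{\mathcal G}\|\le\eta$ and $B_{\mathcal G}$ has rank $d$ for all $\mathcal G\in\mathfrak Z$, then
$$
\big|e^{-(z_+-z)}-e^{-\Delta}\big|\le C\eta,\qquad \big|e^{-(z-z_-)}-e^{-\Delta}\big|\le C\eta.\tag{4.1}
$$
The rank condition can be omitted if $e=0$ or if $e^\Delta\eta\le c$.

*Proof.* For small $c$, the hypothesis forces $\kappa$ to be large and $d/\kappa$ to be small.

*Step 1: coordinates.* Project the first two rows of $M$ orthogonally to the other rows and normalize them. The resulting unit vectors have inner product $\tanh z$. In a suitable orthonormal basis $u_1,\dots,u_d$ they are therefore positive multiples of $e^{z/2}u_1\pm e^{-z/2}u_2$, and the other rows span the same space as $u_3,\dots,u_d$. A rotation changes neither the law of $G$ nor $\|E_{\mathcal G}\|$, so we may take this to be the standard basis.

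For $B=B_{\mathcal G}$, let $Q$ be the projection onto the orthogonal complement of $Bu_3,\dots,Bu_d$. Then $z_{\mathcal G}$ is the number $z'$ of Lemma 4.1 for
$$
a=QBu_1,\qquad b=QBu_2.
$$

*Step 2: concentration.* For orthonormal $u,v\in\mathbb R^d$, put
$$
\Phi_t(u,v)=\max_A\big(t|AGu|-|AGv|\big).
$$
This has mean $F(t)$ and, for $t\le2$, is $\sqrt{5/\kappa}$-Lipschitz in $G$.

Take an $\eta$-net of the orthonormal pairs that contains $(u_1,u_2)$ and has at most $\kappa^{2d}$ elements. Put $t_\pm=t_*\pm80\eta$. By (S1), with probability at least $1-\kappa^{-2}$,
$$
|\Phi_t(u,v)-F(t)|\le10\eta\tag{4.2}
$$
for every pair in the net and every non-negative $t\in\{0,t_-,t_+\}$. We work on this event.

*Step 3: no zoning distorts more than $t_*$.* Suppose that $t_->0$. Lemma 4.2 and (4.2) give $\Phi_{t_-}\le-30\eta$ on the net. Since $\|E_{\mathcal G}\|\le\eta$, we have $|Bv|>t_-|Bu|$ for every net pair and every $B=B_{\mathcal G}$. In particular $B\ne0$. Approximating the two extreme right singular vectors of $B$ by a net pair gives
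$$
\sigma_{\min}(B)+\eta\,\sigma_{\max}(B)\ge t_-(1-\eta)\,\sigma_{\max}(B).
$$
Hence $\sigma_{\min}(B)/\sigma_{\max}(B)\ge t_0:=t_*-82\eta$. This bound is trivial when $t_-\le0$.

We have $|x_1a+x_2b|=\min_w|B(x_1,x_2,w)|$. So the singular values of $[a\ b]$ lie between $\sigma_{\min}(B)$ and $\sigma_{\max}(B)$, and their ratio is at least $t_0$. Lemma 4.1 yields
$$
e^{-(z_+-z)}\ge t_*-82\eta.\tag{4.3}
$$

*Step 4: some zoning distorts this much in the required direction.* Choose $A$ to attain $\Phi_{t_+}(u_1,u_2)$. This value is positive by Lemma 4.2 and (4.2), so $|Ag_2|<t_+|Ag_1|$. Moreover $|Ag_2|\ge-\Phi_0(u_1,u_2)$, so
$$
t_+|Ag_1|\ge\Phi_{t_+}(u_1,u_2)-\Phi_0(u_1,u_2)\ge t_+/2-20\eta\ge t_+/4.
$$
Thus $|Ag_1|\ge1/4$.

Put $y=Ag_1/|Ag_1|$. We claim that $|y-Qy|\le8\eta$ outside an event of probability $2\kappa^{-2}$. For $d=2$ there is nothing to prove. Otherwise condition on $g_1,g_2$, which fixes $A$ and $y$, and let $G'=[g_3\cdots g_d]$.

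By (3.2), (S1) and a $1/10$-net of the sphere, $\sigma_{\min}(AG')\ge3/4$ except with probability $\kappa^{-2}$. The coordinates of $(AG')^\top y$ are independent centered Gaussians of variance at most $1/\kappa$, so this vector has norm at most $3\eta$ except with probability $\kappa^{-2}$.

The matrix $B'$ formed by the last $d-2$ columns of $B$ then satisfies $\sigma_{\min}(B')\ge1/2$ and $|B'^\top y|\le4\eta$. The projection of $y$ onto its range has norm at most $8\eta$, as claimed. Consequently
$$
|a|\ge(1-12\eta)|Ag_1|,\qquad |b|\le(t_++4\eta)|Ag_1|,
$$
and $r=|b|/|a|\le t_*+C\eta$.

If $t_*\ge164\eta$, then $r^2/t_0\le t_*+C\eta$. Otherwise $r\le C\eta\le e^{-|z|}$, because $\sqrt{1-\rho^2}\le2e^{-|z|}$ and $c$ is small. In either case Lemma 4.1 gives
$$
e^{-(z_+-z)}\le t_*+C\eta.\tag{4.4}
$$

*Step 5: conclusion.* If $e=0$, every $B_{\mathcal G}$ has rank $d$ almost surely, since $\operatorname{rank}A\ge\kappa\ge d$. Apply (4.3) and (4.4) to the model that defines $\Delta$. They hold with probability greater than $1/2$, so
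$$
|e^{-\Delta}-t_*|\le C\eta.\tag{4.5}
$$
This proves the first half of (4.1). Replacing $Y$ by $-Y$ proves the second. The total failure probability is at most $6\kappa^{-2}\le1/\kappa$. If $e^\Delta\eta\le c$, then $t_0>0$ by (4.5), and Step 3 itself supplies the rank condition. ∎

### 4.3 Correlations and regression coefficients

**Corollary 4.4.** Part (A) of the Main Theorem holds.

*Proof.* We have $\rho_+=h(e^{-(z_+-z)})$, where $h(x)=(e^{2z}-x^2)/(e^{2z}+x^2)$. The Lipschitz constant of $h$ is at most $2e^{|z|}\le4/\sqrt{1-\rho^2}$, and
$$
h(e^{-\Delta})=\tanh(z+\Delta)=\frac{\rho+\tau}{1+\rho\tau}.
$$
This gives the formula for $\rho_+$. When $e^\Delta\eta\le c$, taking logarithms in (4.1) gives the formula for $z_+$.

For the coefficient, fix a real number $x$ and consider the pair $(X,Y-xX)$ with the same controls. Its model value $z_x$ satisfies $\sinh z_x=(\beta-x)/\omega$. Its zonal partial correlation has the sign of $\beta_{\mathcal G}-x$.

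Take $x=\beta+\omega\sinh(\Delta\pm\zeta)$, where $\zeta\le1$ is a large constant multiple of $e^\Delta\eta$. Then $z_x=-(\Delta\pm\zeta)$. Theorem 4.3 applies to both pairs, since $1/\cosh z_x\ge e^{-\Delta-1}$. It shows that the largest zonal partial correlation is negative for the larger $x$ and positive for the smaller. So $\beta_+$ lies between the two values of $x$.

The minima follow on replacing $Y$ by $-Y$. ∎

## 5 Independent units: a counting bound and a necessary and sufficient condition

In this section $K=I$ and every zoning has $k\ge3$ zones. Thus $\kappa=k-1$ and $A_{\mathcal G}=P_{\mathcal G}/\sqrt\kappa$.

### 5.1 The counting bound and non-Gaussian data

**Proposition 5.1.** $\cosh\Delta\le|\mathfrak Z|^{1/(k-2)}$.

*Proof.* For independent fields and a fixed zoning, $1-\rho_{\mathcal G}^2$ has the Beta$(a,1/2)$ law with $a=(k-2)/2$. Its density is $x^{a-1}$ times an increasing function, so its distribution function is at most $x^a$. By symmetry,
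$$
\mathbb P(z_{\mathcal G}\ge u)\le\tfrac12(\cosh u)^{-(k-2)}\qquad(u\ge0).\tag{5.1}
$$
Sum over $\mathfrak Z$ and use $\mathbb P(z_+\ge\Delta)\ge1/2$. ∎

**Corollary 5.2 (populous units).** Let individuals have independent $d$-dimensional attributes with a fixed common law and a finite, non-singular covariance matrix. Let each unit record the mean of at least $p$ individuals, and weight the units by population. Suppose that $p,k\to\infty$, $N=O(k)$ and $\log|\mathfrak Z|=O(k)$. Then
$$
z_\pm-(z\pm\Delta)\to0\quad\text{in probability},
$$
where $\tanh z$ is the individual-level partial correlation and $\Delta$ is the radius for independent Gaussian units.

*Proof.* By (S3), couple the standardized mean of each unit with a standard Gaussian vector, independently across units, with mean squared error at most $\epsilon_p\to0$. The data then have the form (3.1) with $K=I$, and
$$
\mathbb E\max_{\mathcal G}\|E_{\mathcal G}\|^2\le N\epsilon_p/\kappa\to0.
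$$
By Proposition 5.1, $\Delta$ is bounded. Apply Theorem 4.3 with $\eta\to0$ sufficiently slowly. ∎

For contiguous zonings of a planar adjacency graph, the condition on $|\mathfrak Z|$ follows from $N=O(k)$. Indeed, such a zoning is determined by its cut edges, and there are fewer than $3N$ edges.

### 5.2 When the radius vanishes

Let $\chi$ be the infimum of those $\varepsilon>0$ for which $\mathfrak Z$ can be split into at most $e^{\varepsilon^2\kappa}$ classes, each satisfying
$$
\mathbb E\max_{\mathcal G,\mathcal G'\text{ in the class}}|P_{\mathcal G}g-P_{\mathcal G'}g|\le\varepsilon\sqrt\kappa.
$$
Put $\eta_0=\sqrt{2\log(2\kappa)/\kappa}$.

**Theorem 5.3.** If $\chi+\eta_0\le c$, then $\Delta\le C(\chi+\eta_0)$. If $\Delta+\eta_0\le c$, then $\chi\le C\sqrt{\Delta+\eta_0}$. In particular, as $k\to\infty$, $\Delta\to0$ if and only if $\chi\to0$.

*Proof.* Put $H=\max_A\big||Ag|-1\big|$. For a single $A$,
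$$
\mathbb E\big||Ag|-1\big|\le\mathbb E\big||Ag|^2-1\big|\le\sqrt{2/\kappa}\le\eta_0.\tag{5.2}
$$

*Sufficiency.* Take a splitting with parameter $\varepsilon$. Restricted to one class, the maximum defining $H$ has mean at most $\varepsilon+\eta_0$ and is $\kappa^{-1/2}$-Lipschitz. So (S1) gives $\mathbb EH\le3\varepsilon+\eta_0$. By Lemma 4.2, $1-t_*\le2F(1)\le4\mathbb EH$. Now use (4.5) with $\eta=\eta_0$.

*Necessity, Step 1: zonal variances are uniformly close to their mean.* Put $\delta=\Delta+\eta_0$, so that $t_*\ge1-C\delta$ by (4.5). In $F(t_*)=0$, first choose $A$ to maximize $|Ag|$, and then choose it to minimize $|Ag'|$. By (3.2),
$$
\mathbb E\max_A|Ag|\le1/t_*,\qquad \mathbb E\min_A|Ag|\ge t_*\sqrt{1-1/\kappa}.
$$
Together with (5.2), this gives $\mathbb EH\le C\delta$. Since $\operatorname{Var}H\le1/\kappa$,
$$
S:=\mathbb E\max_P\big||Pg|^2-\kappa\big|\le\kappa\,\mathbb E(2H+H^2)\le C\delta\kappa,
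$$
where $P$ ranges over the projections of the family.

*Step 2: nearby projections give nearby maps.* For any fixed orthogonal projection $\Pi$,
$$
|P\Pi g|^2-\operatorname{tr}(P\Pi)=\mathbb E\big[\,|Pg|^2-\kappa\mid\Pi g\,\big].
$$
By Jensen's inequality, the maximum over $P$ of the absolute value of the left side has mean at most $S$. For a fixed $P_0$ in the family,
$$
|(P-P_0)g|^2=|P(I-P_0)g|^2+|P_0g|^2-|PP_0g|^2.
$$
Bounding the three terms separately gives
$$
\mathbb E\max_P\Big||(P-P_0)g|^2-\|P-P_0\|_{\rm HS}^2\Big|\le3S.\tag{5.3}
$$

*Step 3: there are few well-separated projections.* Let $\varepsilon^2=C_1\delta$ with $C_1$ large. Then $\varepsilon^2\kappa$ is large. Suppose that the family contains $J=\lceil e^{\varepsilon^2\kappa/100}\rceil$ projections $P_i$ whose Hilbert–Schmidt distances all exceed $\varepsilon\sqrt\kappa$.

Each $|(P_i-P_j)g'|$ with $i\ne j$ is 1-Lipschitz and has second moment above $\varepsilon^2\kappa$. By (S1), it falls below $\varepsilon\sqrt\kappa/2$ with probability at most $e^{-\varepsilon^2\kappa/32}$. With probability at least $1/2$, none of them does. Sudakov's minoration, applied conditionally on $g'$, gives
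$$
\mathbb E\max_i\langle g,P_ig'\rangle\ge c\varepsilon^2\kappa.
$$
But $\langle g,Pg'\rangle=(|Pg_+|^2-|Pg_-|^2)/2$ with $g_\pm=(g\pm g')/\sqrt2$, so the left side is at most $S\le C\delta\kappa$. This is a contradiction for large $C_1$.

A maximal separated set therefore has at most $e^{\varepsilon^2\kappa}$ elements. Assign every projection to a nearest element. By (5.3), the expected largest distance between maps in one class is at most $2\sqrt{\varepsilon^2\kappa+3S}\le C\sqrt{\delta\kappa}$. ∎

## 6 Contiguous zonings: the exact rate

### 6.1 Statement

The units are now the $N=n^2$ cells of a square grid, with equal weights, and $|\cdot|$ is the unnormalized Euclidean norm. Two cells are adjacent when they share a side. Let $\mathfrak C$ be the family of zonings into $k$ contiguous zones, and put $m=N/k$. When $m$ is an integer, let $\mathfrak E\subseteq\mathfrak C$ consist of the zonings whose zones all have exactly $m$ cells and Euclidean diameter at most $3\sqrt m$.

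The pair $(X,Y)$ is jointly Gaussian with constant means. After rescaling, its $2N\times2N$ covariance matrix has eigenvalues in $[1,\Lambda]$ for a fixed $\Lambda$. The intrinsic correlation model is not assumed.

**Theorem 6.1.** Let $k\to\infty$ and $m\to\infty$.

1. $|\mathfrak C|=\lambda^{(1+o(1))N}$. For integer $m$, also $|\mathfrak E|=\lambda^{(1+o(1))N}$.
2. Over $\mathfrak C$, $z_\pm/m\to\pm\log\lambda$ in probability.
3. The same limits hold over $\mathfrak E$ if $m$ is an integer and $\log k=o(\sqrt m)$.

For independent units it follows that $\mathfrak C$ has radius $\Delta\sim m\log\lambda$, so contiguous zonings attain Proposition 5.1 on the logarithmic scale. Part 1 with $k=m=n$ shows that the growth constant sought by Donnay & Kahle (2023) exists and equals $\lambda$, since their family lies between $\mathfrak E$ and $\mathfrak C$.

### 6.2 Upper bounds

**Lemma 6.2.** We have $|\mathfrak C|\le\lambda^{(1+o(1))N}$. For every $\delta>0$, with probability tending to one, $|z_{\mathcal G}|\le(1+\delta)m\log\lambda$ for all $\mathcal G\in\mathfrak C$.

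*Proof.* A zoning is determined by the plane graph formed by its borders and the boundary of the grid. This graph has $k$ bounded faces and no vertex of degree one. By Euler's formula it has at most $2k$ vertices of degree above two, and deleting $k$ suitable edges destroys all its cycles. We can therefore mark at most $3k$ vertices so that every cycle contains a mark and every unmarked lattice vertex has degree zero or two.

Fix $R$ and divide the interior lattice vertices into $R\times R$ blocks, leaving $O(Rn)$ vertices over. In a block without marks, the edges with an endpoint in the block form a cow-patch of the surrounding square of side $R+1$. Specifying which blocks are marked, and then all edges, gives
$$
|\mathfrak C|\le(2v_{R+1})^{N/R^2}\,16^{3kR^2+O(Rn)}.
$$
Since $k=o(N)$, the first claim follows from (S4) on letting $R$ grow.

For a fixed zoning, $(P_{\mathcal G}X,P_{\mathcal G}Y)$ is a centered Gaussian vector in dimension $2(k-1)$. Its density is at most $\Lambda^{k-1}$ times the centered Gaussian density with covariance $\Lambda I$. By (5.1),
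$$
\mathbb P(|z_{\mathcal G}|\ge u)\le\Lambda^{k-1}(\cosh u)^{-(k-2)}.
$$
A union bound completes the proof. ∎

### 6.3 Rerouting a border

Call a lattice rectangle **bisected** if one of its midlines divides it into halves that lie in two different zones. A **route** is a self-avoiding lattice path that has the same endpoints as this midline, otherwise lies in the interior of the rectangle, and divides it into parts of equal area.

Replacing the midline by a route preserves the zone sizes. It also preserves contiguity: each new part is the interior of a simple lattice polygon, and the cells along the boundary of the rectangle keep their zones. Rectangles with no common cell can be rerouted independently.

For even $R$, a **tile** is a $2R\times R$ rectangle bisected lengthwise. Let $q$ be its number of routes.

**Lemma 6.3.**

(a) For every $\delta>0$ there is an even $R$ with $q\ge\lambda^{(1-\delta)2R^2}$.

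(b) A bisected rectangle with even sides can be rerouted so that disjoint tiles cover all of it except an area of at most an absolute constant times $R$ times its perimeter.

*Proof.* (a) Take a corner-to-corner path in $[2,R-2]^2$. Extend it along the lines $x=1$ and $x=R-1$ to a path from $(0,R/2)$ to $(R,R/2)$. At least $w_{R-4}/R^2$ of these paths have the same area $a$ below them. Their reflections in the horizontal midline have area $R^2-a$ below them. Concatenating one path of each kind gives a route. Hence $q\ge(w_{R-4}/R^2)^2$, and (S4) applies.

(b) Let the rectangle be $[-a,a]\times[-b,b]$, with midline $x=0$. We may assume $a,b\ge3R$. Put $J=\lfloor b/R\rfloor-1$.

From the origin go right to $x=a-1$, up by $R$, left to $x=1-a$, up by $R$, and so on. On reaching height $JR$, go horizontally to $x=0$ and then up to $(0,b)$. Complete the path by reflection through the origin. The reflection exchanges the two parts, so the path is a route. Now place tiles end to end along the horizontal legs at heights $jR$ with $|j|<J$. ∎

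### 6.4 Tuning the total of a zone

Let $V$ be $Y-X$ minus its constant expectation. Its covariance lies between $2I$ and $2\Lambda I$.

Consider $T$ fixed disjoint tiles, all bisected between the same two zones. A choice of routes changes the sum of $V$ over the first zone by an amount that we call a **transfer**. There are $q^T$ choices, and the next lemma turns almost all of this freedom into precision.

**Lemma 6.4.** Fix $\Lambda$, $\delta\in(0,1)$ and $R$ with $q\ge2$. There is $c>0$ such that, for large $T$, with probability at least $1-e^{-cT}$ every number in $[-cT,cT]$ is within $q^{-(1-\delta)T}$ of a transfer.

*Proof.* Constants may depend on $\Lambda,\delta,R$. Call an event *likely* if its complement has probability exponentially small in $T$.

Divide the tiles into four groups. Groups 2, 3 and 4 have $\lfloor\delta T/4\rfloor$ tiles each, and group 1 has the remaining $T_1$. Put $\varepsilon=q^{-T_1}$, so that $2\varepsilon\le q^{-(1-\delta)T}$ for large $T$. A small constant $a\in(0,1)$ is chosen below.

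*Step 1: many distinct transfers.* Let $\nu$ be the empirical distribution of the $q^{T_1}$ transfers from group 1. Each is a centered Gaussian variable of variance $O(T)$. By Markov's inequality it is likely that $\nu([-aT,aT])\ge1/2$. Then some unit interval $I\subseteq[-aT-1,aT+1]$ has $\nu(I)\ge1/(6T)$.

The difference between the transfers of two distinct choices has variance at least one. Therefore
$$
\mathbb E\,(\nu\otimes\nu)\{|x-x'|\le\varepsilon\}\le q^{-T_1}+\varepsilon=2\varepsilon,
$$
and it is likely that this collision probability is at most $2\varepsilon e^{aT}$.

Divide $I$ into intervals of length $\varepsilon$. By Cauchy–Schwarz, at least $\nu(I)^2/(2\varepsilon e^{aT})$ of them contain a transfer. For large $T$, the set $S\subseteq I$ of points within $\varepsilon$ of a group 1 transfer thus has length at least $e^{-2aT}$.

*Step 2: independent increments.* In each remaining tile allow only the midline and one other fixed route. The tile contributes $0$ or an increment $\gamma_i$.

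On an enlarged probability space write $V=V_0+V_1$, where $V_0$ has independent standard Gaussian coordinates and $V_1$ is an independent Gaussian vector. Given $V_1$, the $\gamma_i$ are independent of each other and of group 1. They are Gaussian with variances in $[1,2R^2]$.

Their conditional means form a centered Gaussian vector whose covariance has bounded operator norm. By (S1), it is likely that the sum of their squares is $O(T)$. In that case at least half of the means in each group are bounded by a constant. Keep only those tiles. Their conditional densities lie between some $c_1>0$ and $1$ throughout $[-1,1]$.

From now on we condition on $V_1$ and on group 1. The constants $c_1,c_2,c_3$ do not depend on $a$.

*Step 3: covering most of $I$.* For each increment $\gamma_i$ of group 2 in turn, replace $S$ by $I\cap\big(S\cup(S+\gamma_i)\big)$. Every point of $S$ remains within $\varepsilon$ of a transfer.

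If the current length is $s<1$, the gain $D$ in length satisfies
$$
0\le D\le2s(1-s),\qquad \mathbb E[D\mid\text{previous steps}]\ge c_1s(1-s).
$$
The second inequality follows by integrating the density of $\gamma_i$ at $x'-x$ over $x\in S$ and $x'\in I\setminus S$.

With conditional probability at least $c_1/4$ we therefore have $D\ge c_1s(1-s)/2$. The odds $s/(1-s)$ then grow by a factor of at least $1+c_1/2$, and they never decrease. By comparison with a binomial variable, it is likely that they grow by at least $e^{c_2T}$ in total or become infinite. If $a\le c_2/4$, the final set $I\setminus S$ has length $u\le e^{-c_2T/2}$.

*Step 4: covering the middle half $I'$ of $I$.* It is likely that a positive proportion of the increments in group 3 lie in $[-1/4,1/4]$. Condition on which ones do. They remain independent, with densities at most $2/c_1$.

For $x\in I'$, each corresponding point $x-\gamma_i$ lies in $I$, and it misses $S$ with probability at most $2u/c_1$. The set of $x\in I'$ for which all of them miss $S$ has expected length at most $e^{-c'T^2}$, for some $c'>0$. It is likely that this length is below $\varepsilon$. Then every point of $I'$ is within $2\varepsilon$ of a transfer from groups 1–3.

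*Step 5: translating $I'$.* It is likely that group 4 has at least $c_3T$ increments in $[1/4,1/2]$ and at least $c_3T$ in $[-1/2,-1/4]$. The partial sums of these two lists reach $c_3T/4$ and $-c_3T/4$ in steps of at most $1/2$. If $a<c_3/8$, the corresponding translates of $I'$ cover $[-c_3T/8,c_3T/8]$ for large $T$. ∎

### 6.5 Proof of Theorem 6.1

By Lemma 6.2, only lower bounds remain. It suffices to treat $z_+$, since $Y$ may be replaced by $-Y$. Fix a small $\delta>0$ and take $R$ from Lemma 6.3(a). Constants in terms written $O(\delta)$ are absolute. We let $\delta\to0$ at the end.

**Step 1: reduction to balancing.** Let $\bar V$ be the average of $V$ over the grid. The **excess** of a zone is the sum of $V-\bar V$ over it, so that
$$
|P_{\mathcal G}V|^2=\sum_{\text{zones}}\frac{\text{excess}^2}{\text{size}}.
$$
We shall show that, with probability tending to one, the family contains a zoning with
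$$
|P_{\mathcal G}V|\le2\varepsilon\sqrt k,\qquad \varepsilon=\lambda^{-(1-O(\delta))m}.\tag{6.1}
$$

To see that this suffices, choose $\mathcal G$ in the family to minimize $|P_{\mathcal G}V|$. This choice depends only on $V$. Given $V$, the vector $X$ is Gaussian with covariance at least $I/2$. So $P_{\mathcal G}X$ has conditional density at most $\pi^{-(k-1)/2}$ on the range of $P_{\mathcal G}$. Comparison with the volume of a ball gives $|P_{\mathcal G}X|\ge c\sqrt k$ with probability tending to one.

The angle between $P_{\mathcal G}X$ and $P_{\mathcal G}Y=P_{\mathcal G}X+P_{\mathcal G}V$ is then acute, with sine $O(\varepsilon)$. Hence $z_+\ge\log(1/\varepsilon)-O(1)$.

**Step 2: unrestricted sizes.** Let $\ell$ be the largest even integer not exceeding $(1-\delta)\sqrt m$. For large $k$ and $m$, the grid contains $\lceil(1+\delta)k\rceil$ squares of side $\ell$, separated from each other and from the boundary by corridors. Make the left half of each square a zone and the rest of the grid one large zone. Use Lemma 6.3(b) to install
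$$
T\ge(1-O(\delta))\,m/(2R^2)\tag{6.2}
$$
tiles in each square. Put $\varepsilon=q^{-(1-\delta)T}$, which is as small as (6.1) requires.

The excess of each small zone is a centered Gaussian variable of variance $O(m)$. By Lemma 6.4, with probability $1-o(1)$ it can be reduced to at most $\varepsilon$ in absolute value. By Markov's inequality, with probability tending to one this succeeds in at least $k-1$ squares.

Keep exactly $k-1$ successful small zones and merge the others into the large zone. The large zone is contiguous, has at least $N/2\ge k$ cells, and has excess at most $k\varepsilon$ in absolute value. This proves (6.1) for $\mathfrak C$, and hence part 2.

Using a fixed set of $k-1$ squares also gives $|\mathfrak C|\ge q^{(k-1)T}\ge\lambda^{(1-O(\delta))N}$.

**Step 3: a reference zoning with equal sizes.** Let $m$ be an integer. Write $k$ as a sum of $\lfloor\sqrt k\rfloor$ integers $k_i$ that differ by at most one.

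List the cells row by row from the bottom, each row from left to right, and cut the list into bands of $k_im$ cells. List each band column by column from the left, each column from top to bottom, and cut it into zones of $m$ cells.

Within a band, the top cell of a column has a left neighbor and the bottom cell has a right neighbor, except at the edges of the grid. So the zones are contiguous. Each is a rectangle with sides $(1+o(1))\sqrt m$, except that a side may have one unit step.

We equip this zoning with two kinds of **links**, each consisting of bisected rectangles.

*Major links.* Order the zones along the bands in alternating directions, which gives a path through all zones. Divide each zone into left and right halves. For consecutive zones in one band, take the two facing halves. For consecutive zones at a turn, take the two halves along the edge of the grid. No half is used twice.

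Remove an outer margin of width $\delta\sqrt m$ from each pair of halves. What remains contains at most two disjoint bisected rectangles with even sides, one on each side of the possible step, of total area at least $(1-O(\delta))m$. They form the link.

*Minor links.* For each zone below the top band, choose a bisected square of even side $(1+o(1))\delta\sqrt m$, centered on its upper side and at least $0.6\sqrt m$ from the left and right edges of the grid. This is possible for small $\delta$, because the upper side contains a bounded number of steps and junctions. These squares are disjoint from each other. They lie in the margins and away from the turns, so they also avoid the major links.

Any two adjacent zones are joined by a chain of boundedly many nearby links. Each link is used by boundedly many of these chains.

Install tiles in every link. Each major link receives $T$ tiles as in (6.2), and each minor link receives at least a positive constant times $m$. Every choice of routes leaves all zones contiguous, of size $m$, and of diameter at most $3\sqrt m$. Distinct choices have distinct borders, so
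$$
|\mathfrak E|\ge q^{(k-1)T}\ge\lambda^{(1-O(\delta))N}.
$$
This completes part 1.

**Step 4: the required transfers are small.** Let $\psi$ be the electrical flow on the adjacency graph of the cells with divergence $V-\bar V$. The normalized eigenvectors $f_{ij}$ of the grid Laplacian are products of cosines. Their eigenvalues $\theta_{ij}$ are comparable to $(i^2+j^2)/n^2$, and their increments across an edge $e$ satisfy $|\nabla_ef_{ij}|\le C\sqrt{\theta_{ij}}/n$. Up to orientation,
$$
\psi_e=\sum_{(i,j)\ne(0,0)}\frac{\langle V,f_{ij}\rangle\,\nabla_ef_{ij}}{\theta_{ij}},
\qquad\text{so}\qquad
\operatorname{Var}\psi_e\le C\Lambda\sum_{(i,j)\ne(0,0)}\frac1{i^2+j^2}=O(\log n),
$$
where $0\le i,j<n$. A union bound gives $\max_e|\psi_e|=O(\log n)$ with probability tending to one.

Sum $\psi$ across each border of the reference zoning, and send the result along the chain of links joining the two zones. This assigns to each link a target transfer of size $O(\sqrt m\log n)$, and these transfers cancel all excesses.

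Installing the tiles has already made a transfer on each link, which is centered Gaussian with variance $O(m)$. With probability tending to one, all these transfers are $O(\sqrt{m\log k})$. Subtract them from the targets. If $\log k=o(\sqrt m)$, then $\log n=o(\sqrt m)$, and all remaining targets are $o(m)$.

**Step 5: realizing the transfers.** There are fewer than $2k$ links, so the conclusion of Lemma 6.4 holds on all of them with probability at least $1-2ke^{-cm}\to1$.

First realize the minor targets to within $e^{-cm}$. Their errors sum to $o(1)$ in absolute value. The major links form a spanning path, so these errors can be cancelled exactly by changing each major target by $o(1)$.

Now realize the major targets to within $\varepsilon=q^{-(1-\delta)T}$. Each zone meets at most two major links, so its excess is at most $2\varepsilon$ in absolute value. This proves (6.1) for $\mathfrak E$, and hence part 3. ∎

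## 7 Discussion

### 7.1 Main contributions

Under the Gaussian intrinsic correlation model with many effective zones, one number determines the extreme zonal correlations and partial correlations over any family of zonings. For independent units, Theorem 5.3 says exactly when this number vanishes. Theorem 6.1 evaluates it for contiguous zonings of a grid into many large zones: to first order, each additional cell per zone adds $\log\lambda\approx0.556$ to the radius.

### 7.2 Implications for spatial analysis

The following consequences hold under the hypotheses of part (A), up to its error terms.

1. **Sensitivity can be calibrated once.** The radius is defined by independent simulated fields, so it serves all variables with the same spatial covariance.
2. **There is a threshold for sign reversal.** Some admissible zoning reverses the sign of a regression coefficient when its partial correlation satisfies $|\rho|<\tau$. None does when $|\rho|>\tau$.
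3. **The extremes are informative.** When $e^\Delta\eta$ is small, their midpoint on Fisher's scale recovers the fine-scale correlation.

### 7.3 Limitations

Part (A) assumes that the variables share one spatial covariance, and its error on Fisher's scale is small only when $e^\Delta\eta$ is small. It identifies the endpoints of the range; a general family need not fill the interval between them. The constants have not been optimized, and no simulations are reported.

Part (C) is asymptotic and concerns the square grid. It proves that extreme zonings exist but gives no efficient way to find them. The construction for unrestricted sizes uses one very large zone. We do not know whether the rate $\log\lambda$ holds for equal sizes and unrestricted diameters without the condition $\log k=o(\sqrt m)$.
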